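\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{On the distance to the minimal solution of a quadratic vector equation
arising in Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $x=a+b(x,x)$, with nonnegative coefficients and $N$
unknowns, whose minimal nonnegative solution $x^\ast$ gives the extinction
probabilities of a Markovian Binary Tree. Bini, Meini and Poloni showed that,
in the irreducible case, the Jacobian at a positive solution $x$ decides
whether $x=x^\ast$. They deduced that the Perron iteration finds $x^\ast$,
provided that it converges to a suitable limit. We make the first result
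quantitative and obtain an unconditional replacement for the second. Given any
nonnegative solution $x$, Gaussian elimination on the Jacobian, combined with
at most $2N$ max-algebraic Perron vectors, determines each entry of $x-x^\ast$
within a factor $144^N$. For every Markovian Binary Tree, reducible or not,
$9N+q$ Newton steps from this estimate give all the extinction and survival
probabilities with relative error at most $2^{-2^q}$. The cost is
$O(N^4+N^3q)$ exact real operations (arithmetic, comparisons, and roots of
order at most $2^N$), whatever the coefficients and the distance from
criticality. For prime $N$, no algorithm restricted to arithmetic, comparisons
and eigenvalue problems of size at most $N$ has a bound independent of the
coefficients.
\end{abstract}

\section{Introduction}
A Markovian Binary Tree (MBT) describes a population of independent
individuals of $N$ types, each of which either dies or splits in two; see
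\cite{BKT} for the model and its applications. The vector of its extinction
probabilities is the minimal solution $x^\ast\in\Rplus^N$ of the quadratic
vector equation (QVE)
\begin{equation}\label{qve}
 x=a+b(x,x),\qquad b(x,y)_i=\sum_{j,k}b_{ijk}x_jy_k,
\end{equation}
where $a_i\ge0$ and $b_{ijk}\ge0$. For an MBT the vector $e=(1,\dots,1)^T$ is a
solution, and $e-x^\ast$ collects the survival probabilities. The MBT is
subcritical, critical or supercritical according as the spectral radius of
$R:=b(e,\cdot)+b(\cdot,e)$ is less than, equal to, or greater than one.
Symmetrizing $b$ does not change \eqref{qve}, so we assume $b_{ijk}=b_{ikj}$.
We set
\[
 F(x):=x-a-b(x,x),\qquad F'_x:=I-2b(x,\cdot).
\]
Inequalities, minima and maxima of vectors and matrices are meant entrywise,
and $x>0$ means that all the entries are positive.

Linearly convergent iterations for $x^\ast$ are given in \cite{BKT}, and
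Newton methods in \cite{HLR,HVH}. They slow down near criticality. The Perron
iteration of Meini and Poloni \cite{MP} was designed for that regime, but it
may fail away from it. Bini, Meini and Poloni \cite{BMP} characterized
$x^\ast$ through the Jacobian $F'_x$, and used this to identify the limit of the
Perron iteration when it exists. Global bounds for Newton's method were proved
by Esparza, Kiefer and Luttenberger \cite{EKL}, and by Etessami, Stewart and
Yannakakis \cite{ESY}. These bounds grow with the bit length of the
coefficients. The yes-or-no question whether $x^\ast=e$, on the other hand, can
be answered with a number of operations that depends only on $N$ \cite{EGK}.

In this paper we show that the size of $x-x^\ast$, and not only its vanishing,
can be read from $F'_x$ and $b$ in such a number of operations. For any
nonnegative solution $x$ of \eqref{qve}, we compute in $O(N^4)$ operations a
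vector $u$ with
\[
 144^{-N}u\le x-x^\ast\le u.
\]
No irreducibility, positivity or supercriticality is assumed. For an MBT, we
then start Newton's method from the estimate obtained with $x=e$, and prove
that
\[
 0\le x^\ast-x^{(9N+q)}\le 2^{-2^q}\min(x^\ast,e-x^\ast),\qquad q=0,1,2,\dots.
\]
To our knowledge, this is the first method for general MBTs whose operation
count depends only on $N$ and on the required accuracy.

By an \emph{operation} we mean an exact arithmetic operation or comparison on
real numbers, or the extraction of a root of order at most $2^N$ of a
nonnegative number. We make no claim on rounding errors or bit complexity.
Roots of high order cannot simply be replaced by Perron vectors: for prime $N$,
we prove that no fixed number of arithmetic operations, comparisons and
eigenvalue problems of size at most $N$ gives $e-x^\ast$ within a constant
factor for all MBTs.

Section~\ref{sec:known} recalls the earlier results. Section~\ref{sec:cap}
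embeds the QVE in a larger class of problems, on which we define a balancing
step (Section~\ref{sec:bal}) and an elimination step (Section~\ref{sec:elim}).
The estimate of $x-x^\ast$ is proved in Section~\ref{sec:min}, and the bound for
Newton's method in Section~\ref{sec:newton}. Section~\ref{sec:perron} returns to
the Perron iteration, and Section~\ref{sec:conc} contains the conclusions.

\section{Earlier results}\label{sec:known}
For an MBT, the vector $y=e-x^\ast$ satisfies $y=H_yy$, where
$H_y:=b(\cdot,e)+b(e-y,\cdot)$. The Perron iteration \cite{MP} takes as
$y_{k+1}$ the Perron vector of $H_{y_k}$, scaled so that
$\omega^T(y_{k+1}-H_{y_{k+1}}y_{k+1})=0$, where $\omega$ is the left Perron
vector of $R$. It is locally convergent for problems close to critical. The
result that we improve is the following.

\begin{theorem}[{\cite[Sections 5 and 6]{BMP}}]\label{thm:bmp}
Consider an MBT with irreducible $R$.
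\begin{enumerate}
\item A solution $x>0$ of \eqref{qve} is minimal if and only if $F'_x$ is a
(possibly singular) M-matrix.
\item If $x^\ast>0$ and the Perron iteration converges to a vector $y\le e$,
then $e-y=x^\ast$.
\end{enumerate}
\end{theorem}

The closest quantitative result is in \cite[Section~3 and Appendix~C]{ESY}. It
concerns probabilistic polynomial systems with rational coefficients, put in a
quadratic normal form, with $0<x^\ast<e$. If $L$ is the number of unknowns plus
the total bit length of the data, then Newton's method started from $0$ has
\emph{absolute} error at most $2^{-q}$ after $4L+q$ steps, and at most
$2^{-2^q}$ after $32L+2+2q$ steps. That paper uses rational operations only, and
also gives a polynomial-time algorithm in the Turing model.

Some dependence on the data is unavoidable with the starting point $0$. For a
supercritical MBT with $N=1$ and $y=1-x^\ast$, the Newton iterates satisfy
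$1-y/(1-x_k)=(1-y)^{2^k}$. Hence about $\log_2(1/y)$ steps are needed to get $y$
within a factor two.

We shall use the identity
\begin{equation}\label{taylor}
 F(x-z)=F(x)-F'_xz-b(z,z),
\end{equation}
and the following property (cf.\ \cite{Pol}):
\begin{equation}\label{super}
 z\ge0,\quad F(z)\ge0\quad\Longrightarrow\quad x^\ast\le z.
\end{equation}
Indeed, the iterates of $x\mapsto a+b(x,x)$ starting from $0$ increase to
$x^\ast$ and stay below $z$.

We also need three standard facts on Z-matrices, that is, matrices with
nonpositive off-diagonal entries \cite[Chapter~6]{BP}. A Z-matrix $M$ with
$My\ge0$ for some $y>0$ is an M-matrix. A singular M-matrix has a singular
irreducible principal submatrix (possibly a zero $1\times1$ block), which has a
positive left null vector. If $M$ is a nonsingular M-matrix and
$\widetilde M\ge M$ is a Z-matrix, then $\widetilde M$ is nonsingular and
$0\le\widetilde M^{-1}\le M^{-1}$.

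\section{Capped problems}\label{sec:cap}
Eliminating an unknown from a QVE does not give a QVE. We therefore work in a
larger class, in which elimination is possible at the price of a constant
factor.

A \emph{capped problem} on a finite index set $S$ is a triple $(A,b,c)$. Here
$A$ is a real matrix, $b$ is a symmetric bilinear map with nonnegative
coefficients, $c\ge0$ is a vector called the \emph{cap}, and
\begin{equation}\label{cap}
 2b(c,\cdot)_{ij}\le A_{ij}\qquad\text{for } i\ne j.
\end{equation}
In particular, the off-diagonal entries of $A$ are nonnegative. A vector $z$ is
\emph{admissible} if $0\le z\le c$ and $b(z,z)\le Az$. We write
\[
 \beta_i:=b_{iii},\qquad s_i(z):=\sum_{j\ne i}A_{ij}z_j,\qquad
 A^+:=\max(A,0),\qquad p:=A^+c.
\]

\begin{lemma}\label{lem:cap}
Let $(A,b,c)$ be a capped problem.
\begin{enumerate}
\item If $0\le z\le\theta c$ with $\theta\ge0$, then
\begin{equation}\label{cross}
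 \beta_iz_i^2\le b(z,z)_i\le\beta_iz_i^2+\theta s_i(z).
\end{equation}
\item For $0\le z\le c$, the $i$th entry of $Az-b(z,z)$ is nondecreasing in
each $z_j$ with $j\ne i$.
\item There is a greatest admissible vector $Y$, which we call the
\emph{value} of the problem.
\item If $Y\le\hat c\le c$, then the restriction of $(A,b,\hat c)$ to the
support of $\hat c$ is a capped problem. Its value, completed with zeros, is $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every term of $b(z,z)_i$ other than $\beta_iz_i^2$ contains a factor $z_j$ with
$j\ne i$. By symmetry, the sum of these terms is at most
$\sum_{j\ne i}2b(z,\cdot)_{ij}z_j\le\theta s_i(z)$. This proves part~1. The
partial derivative in part~2 is $A_{ij}-2b(z,\cdot)_{ij}\ge0$.

By part~2, the maximum of two admissible vectors is admissible. The admissible
set is compact and contains $0$, so an admissible vector with the largest sum
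of entries is the greatest one.

In part~4, condition \eqref{cap} is inherited, and the restriction of $Y$ is
admissible for the new problem. Conversely, complete with zeros an admissible
vector of the new problem, and call it $z$. If $\hat c_i=0$, then $z_i=0$, and
\eqref{cross} gives $b(z,z)_i\le s_i(z)=(Az)_i$. Thus $z$ is admissible for
$(A,b,c)$, and $z\le Y$.
\end{proof}

By part~4 we may always delete the indices where the cap vanishes, and assume
$c>0$.

If $x\ge0$ solves \eqref{qve}, then $(-F'_x,b,x)$ is a capped problem, with
equality in \eqref{cap}. By \eqref{taylor}, a vector $z$ with $0\le z\le x$ is
admissible if and only if $F(x-z)\ge0$. Hence, by \eqref{super},
\begin{equation}\label{start}
 \text{the value of }(-F'_x,b,x)\text{ is }x-x^\ast.
\end{equation}

\section{Balancing with a max-algebraic Perron vector}\label{sec:bal}
Our first tool lowers the cap until the quadratic terms $\beta_ic_i^2$ are
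comparable with the linear terms $p_i$.

Let $\Phi$ be an order-preserving map on $\Rplus^n$ with
$\Phi(tz)=\sqrt t\,\Phi(z)$ for $t\ge0$. Then
\begin{equation}\label{comp}
 0\le z\le\Phi(z),\quad v>0,\quad \Phi(v)\le v\quad\Longrightarrow\quad z\le v,
\end{equation}
since the least $t\ge0$ with $z\le tv$ satisfies $t\le\sqrt t$.

Given a nonnegative $n\times n$ matrix $\Gamma=(\gamma_{ij})$, we set
\[
 U(z)_i:=\max_j(\gamma_{ij}z_j)^{1/2}.
\]
A positive fixed point $w$ of $U$ is a Perron vector, in the $(\max,\times)$
algebra, of the matrix $\operatorname{diag}(w)^{-1}\Gamma$. As in the equation
$y=H_yy$, the matrix depends on the vector, but here the vector can be found in
finitely many operations. After taking logarithms, the problem is a
deterministic Markov decision process with discount $1/2$. The next lemma is
the algorithm of Madani, Thorup and Zwick \cite{MTZ} for such processes, which
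builds on Karp's cycle mean formula \cite{Karp}. We include a proof in our
notation.

\begin{lemma}\label{lem:max}
There is a greatest $w\ge0$ such that $w\le U(w)$. It satisfies $w=U(w)$, and it
can be computed in $O(n^3)$ operations, with roots of order at most $2^n$.
\end{lemma}
\begin{proof}
If $0\le z\le U(z)$ and row $i$ of $\Gamma$ is zero, then $z_i=0$. We delete
such indices repeatedly, setting $w_i=0$ on them, and may thus assume that
$\Gamma$ has no zero row. Then $U$ is a contraction of ratio $1/2$ for the
distance $\|\log z-\log z'\|_\infty$ on positive vectors. Its positive fixed
point $w$ is the required vector, by \eqref{comp}.

Let $g_k:=U^k(e)$. We claim that
\begin{equation}\label{karp}
 w=\max_{0\le k<n}U^k(h),\qquad\text{where}\quad
 h_i:=g_{n,i}\min_{0\le k<n}\Bigl(\frac{g_{n,i}}{g_{k,i}}\Bigr)^{1/(2^{n-k}-1)}.
\end{equation}
This formula has the stated cost. To prove it, put
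$r_{k,i}:=2^k\log(g_{k,i}/w_i)$ and
$\sigma_{ij}:=\log(\gamma_{ij}w_j/w_i^2)\in[-\infty,0]$. Then
\[
 r_{k+1,i}=\max_j\,(2^k\sigma_{ij}+r_{k,j}),\qquad
 \log\frac{h_i}{w_i}=\min_{0\le k<n}\frac{r_{n,i}-r_{k,i}}{2^n-2^k}.
\]
Thus $r_{k,i}$ is the maximum of
$r_{0,i_0}+\sum_{l<k}2^l\sigma_{i_{l+1}i_l}$ over all walks
$i=i_k,i_{k-1},\dots,i_0$. Removing a cycle from a walk does not decrease this
sum, because $\sigma_{ij}\le0$. Therefore $\bar r_i:=\sup_kr_{k,i}$ is attained
at some $k<n$. It follows that $h\le w$, and that $h_i=w_i$ whenever
$r_{n,i}=\bar r_i$.

For each $i$ choose $\pi(i)$ with $\sigma_{i\pi(i)}=0$, so that
$r_{k+1,i}\ge r_{k,\pi(i)}$. On a cycle of $\pi$ the number $\bar r_i$ is then
constant. Take $j$ on the cycle and $k<n$ with $r_{k,j}=\bar r_j$, and let $i$
be the index of the cycle with $\pi^{n-k}(i)=j$. Then
$r_{n,i}\ge\bar r_j=\bar r_i$, and so $h_i=w_i$. Every index $l$ reaches such an
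$i$ in some number $k'<n$ of applications of $\pi$, and then
$U^{k'}(h)_l=w_l$. Since all the vectors $U^k(h)$ are at most $w$, we obtain
\eqref{karp}.
\end{proof}

We say that a set $Q\subseteq S$ is \emph{marked} for a capped problem if
\begin{equation}\label{marked}
 \beta_i>0\quad\text{and}\quad p_i\le\beta_ic_i^2\qquad\text{for all }i\in Q.
\end{equation}

\begin{lemma}[Balancing]\label{lem:bal}
Let $(A,b,c)$ be a capped problem of size $n$ with $c>0$ and value $Y$, and let
$Q$ be marked. In $O(n^3)$ operations one can compute $\hat c$ such that
$Y\le\hat c\le c$ and
\[
 (A^+\hat c)_i\le\beta_i\hat c_i^2\le2(A^+\hat c)_i\qquad\text{for all }i\in Q.
\]
\end{lemma}
\begin{proof}
Define $\Gamma$ by $\gamma_{ij}:=A^+_{ij}/\beta_i$ if $i\in Q$. If $i\notin Q$,
let $\gamma_{ii}:=c_i$ and $\gamma_{ij}:=0$ for $j\ne i$. Let $w$ be given by
Lemma~\ref{lem:max}, and put $T(z)_i:=(\Gamma z)_i^{1/2}$. We take
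\[
 z:=\min(c,nw),\qquad \hat c:=T^n(z).
\]
The map $T$ is order-preserving and homogeneous of degree $1/2$, and
$U\le T\le\sqrt n\,U$. We have $T(c)\le c$ by \eqref{marked}. We also have
$Y\le T(Y)$, because $Y\le c$ and $\beta_iY_i^2\le(AY)_i\le(A^+Y)_i$.

From $w\le T(w)$ and \eqref{comp} we get $w\le c$. From $Y\le\sqrt n\,U(Y)$ we
get $Y/n\le U(Y/n)$, so $Y\le nw$. Hence $Y\le z$ and $w\le z$. Moreover
$T(nw)\le\sqrt n\,U(nw)=nw$, so that
\[
 T(z)\le z\le nw\le nT(w)\le nT(z).
\]
Applying $T^n$, we obtain $Y\le\hat c\le c$ and
$T(\hat c)\le\hat c\le n^{2^{-n}}T(\hat c)\le\sqrt2\,T(\hat c)$. It remains to
square the entries with index in $Q$.
\end{proof}

\section{Eliminating an unknown}\label{sec:elim}
Our second tool is a step of Gaussian elimination. The linear part is replaced
by its exact Schur complement, as in the Perron complementation of
\cite{Meyer}, while the quadratic part is only approximated. This distinction
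matters: near criticality the value is very sensitive to $A$, whereas
multiplying $b$ by a constant changes it by at most a constant factor.

Let $c>0$, and suppose that an index $\ell\in S$ satisfies
\begin{equation}\label{pivot}
 \beta_\ell c_\ell^2\le2p_\ell,\qquad p_\ell<-2A_{\ell\ell}c_\ell.
\end{equation}
Then $d:=-A_{\ell\ell}$ is positive and $p_\ell=s_\ell(c)$, so that
\begin{equation}\label{pivot2}
 s_\ell(c)\le2dc_\ell,\qquad\beta_\ell c_\ell\le4d.
\end{equation}
Let $S':=S\setminus\{\ell\}$. We define nonnegative matrices $E$ and $W$, of
sizes $S\times S'$ and $S'\times S$, by
\[
 (Ez)_i:=z_i,\qquad (Ez)_\ell:=\frac{s_\ell(z)}d,\qquad
 (Wv)_i:=v_i+\frac{A_{i\ell}}d\,v_\ell\qquad(i\in S').
\]
The reduced problem on $S'$ is given by
\begin{equation}\label{reduced}
\begin{gathered}
 A'_{ij}:=A_{ij}+\frac{A_{i\ell}A_{\ell j}}d,\qquad c'_i:=\frac{c_i}{24},\\
 b'(z,\tilde z)_i:=\bigl(Wb(Ez,E\tilde z)\bigr)_i+48\beta_iz_i\tilde z_i.
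\end{gathered}
\end{equation}
Each coefficient of $b'$ is a sum of at most nine terms, so the reduced problem
is formed in $O(|S|^3)$ operations. One checks directly that
\begin{equation}\label{schur}
 WAv=A'v_{S'},\qquad (AEz)_{S'}=A'z,\qquad(AEz)_\ell=0.
\end{equation}

\begin{lemma}[Elimination]\label{lem:elim}
Let $(A,b,c)$ be a capped problem with $c>0$ and value $Y$, and let
\eqref{pivot} hold. Then $(A',b',c')$ is a capped problem, and its value $Y'$
satisfies
\[
 \tfrac12EY'\le Y\le72\,EY'.
\]
If $Q$ is marked for $(A,b,c)$, then $Q\setminus\{\ell\}$ is marked for
$(A',b',c')$.
\end{lemma}
\begin{proof}
By \eqref{pivot2} we have $Ec'\le c/12$.

Let us first verify \eqref{cap}. Put $B:=2b(c,\cdot)$. For $j\ne\ell$ we have
$2b_{\ell\ell j}c_\ell\le B_{\ell j}\le A_{\ell j}$. Hence
\[
 B_{\ell\ell}=2\beta_\ell c_\ell+2\sum_{j\ne\ell}b_{\ell\ell j}c_j
 \le8d+\frac{s_\ell(c)}{c_\ell}\le10d.
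\]
For distinct $i,j\in S'$ it follows that
\[
 (WBE)_{ij}=B_{ij}+\frac{A_{i\ell}B_{\ell j}+B_{i\ell}A_{\ell j}}d
 +\frac{A_{i\ell}B_{\ell\ell}A_{\ell j}}{d^2}\le12A'_{ij}.
\]
The term with the factor $48$ in \eqref{reduced} contributes only to the
diagonal of $b'(c',\cdot)$. Thus
$2b'(c',\cdot)_{ij}\le(WBE)_{ij}/12\le A'_{ij}$, as required.

Next, let $i\in Q\setminus\{\ell\}$. We have $b'_{iii}\ge48\beta_i>0$. Moreover,
$(A')^+$ is bounded above by the rows of $A^+E$ with index in $S'$. Therefore
\[
 \bigl((A')^+c'\bigr)_i\le\frac{p_i}{12}\le\frac{\beta_ic_i^2}{12}
 =48\beta_i(c'_i)^2\le b'_{iii}(c'_i)^2,
\]
and $Q\setminus\{\ell\}$ is marked.

We now prove the lower bound. Let $v:=EY'\le c/12$. Since $s_\ell(v)=dv_\ell$,
\eqref{cross} and \eqref{pivot2} give
\[
 b(v,v)_\ell\le\beta_\ell v_\ell^2+\tfrac1{12}dv_\ell\le\tfrac5{12}dv_\ell.
\]
Let $z$ be obtained from $v$ by subtracting $b(v,v)_\ell/d$ from its $\ell$th
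entry, so that $v/2\le z\le v$. By \eqref{schur}, $(Az)_\ell=b(v,v)_\ell$. For
$i\in S'$, the inequality $A'Y'\ge b'(Y',Y')\ge Wb(v,v)$ gives
\[
 (Az)_i=(A'Y')_i-\frac{A_{i\ell}}d\,b(v,v)_\ell\ge b(v,v)_i.
\]
Thus $Az\ge b(v,v)\ge b(z,z)$. So $z$ is admissible, and $Y\ge v/2$.

Finally, we prove the upper bound. Let $z:=Y_{S'}$ and $s:=s_\ell(Y)$. Let $v$
be obtained from $Y$ by replacing its $\ell$th entry with
$\max(Y_\ell,s/(2d))$. Then $Y\le v\le c$ and $Ez\le2v$. By part~2 of
Lemma~\ref{lem:cap}, $b(v,v)_i\le(Av)_i$ for $i\in S'$. The same holds for
$i=\ell$ if $v=Y$. Otherwise $v_\ell=s/(2d)$, and
\[
 (Av)_\ell=\frac s2,\qquad
 b(v,v)_\ell\le\beta_\ell c_\ell\frac s{2d}+s\le3s.
\]
In both cases $0\le b(v,v)\le6Av$. Using \eqref{schur}, we get
\[
 Wb(Ez,Ez)\le24\,WAv=24\,A'z,\qquad
 \beta_iz_i^2\le(Av)_i\le(WAv)_i=(A'z)_i.
\]
Hence $b'(z,z)\le72A'z$. Since $z/72\le c'$, the vector $z/72$ is admissible for
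the reduced problem, and $z\le72Y'$. Lastly, $(AY)_\ell\ge0$ means that
$Y_\ell\le s/d$. Therefore $Y\le Ez\le72\,EY'$.
\end{proof}

\section{A quantitative characterization of minimality}\label{sec:min}
Algorithm~\ref{alg} alternates the two steps. The point is that, when neither
of them applies, the cap itself is within a factor $6$ of the value. In the
algorithm, $\beta_i$ and $p$ refer to the current problem. Deleting an index
means removing it from $S$ and $Q$, restricting $(A,b,c)$, and removing the
corresponding column of $X$.

\begin{algorithm}[ht]
\caption{Estimating $x-x^\ast$}\label{alg}
\SetKwInOut{Input}{input}
\Input{the symmetric bilinear form $b$ and a solution $x\ge0$ of \eqref{qve}}
$S\leftarrow\{1,\dots,N\}$, $A\leftarrow-F'_x$, $c\leftarrow x$,
$X\leftarrow I$, $Q\leftarrow\emptyset$\;
delete the indices where $c$ vanishes\;
\While{true}{
 \uIf{$\beta_ic_i^2>2p_i$ for some $i\in S$}{
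  $Q\leftarrow Q\cup\{i\}$\;
  $c\leftarrow\hat c$ (Lemma~\ref{lem:bal}), and delete the indices where $c$
  vanishes\;}
 \uElseIf{$p_\ell<-2A_{\ell\ell}c_\ell$ for some $\ell\in S$}{
  $X\leftarrow72XE$ and $(A,b,c)\leftarrow(A',b',c')$, as in \eqref{reduced}\;
  remove $\ell$ from $S$ and $Q$\;}
 \Else{\Return{$u:=Xc$ (which is $0$ if $S=\emptyset$)}\;}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $x\ge0$ be any solution of a QVE \eqref{qve} with nonnegative coefficients.
Algorithm~\ref{alg} stops after at most $N$ elimination steps and $2N$ balancing
steps, for a total of $O(N^4)$ operations. Its output satisfies
\[
 \frac uK\le x-x^\ast\le u,\qquad K:=6\cdot144^{N-1}.
\]
\end{theorem}
\begin{proof}
We claim that at the beginning of each pass $(A,b,c)$ is a capped problem with
$c>0$, the set $Q$ is marked, $X\ge0$, and
\begin{equation}\label{inv}
 144^{-m}XY\le x-x^\ast\le XY.
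\end{equation}
Here $Y$ is the current value and $m$ is the number of eliminations performed.
At the start this follows from \eqref{start} and part~4 of
Lemma~\ref{lem:cap}. In a balancing step, the chosen index satisfies
$\beta_ic_i^2>2p_i\ge0$, so $Q\cup\{i\}$ is marked. By Lemma~\ref{lem:bal} and
part~4 of Lemma~\ref{lem:cap}, the set stays marked and $XY$ does not change.
In an elimination step \eqref{pivot} holds, because the first test has failed,
and Lemma~\ref{lem:elim} applies. This proves the claim.

There are at most $N$ eliminations, since each of them shrinks $S$. After a
balancing step, $\beta_ic_i^2\le2p_i$ for all $i\in Q$. Therefore each balancing
step either adds a new index to $Q$ or immediately follows an elimination. An
index leaves $Q$ only when it leaves $S$, so there are at most $2N$ balancing
steps. Each step costs $O(N^3)$ operations.

If the algorithm stops with $S=\emptyset$, then $u=0$, and $x=x^\ast$ by
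\eqref{inv}. Otherwise $m\le N-1$, and both tests fail for every index. The
failure of the second gives $Ac\ge p/2$. The failure of the first, together
with \eqref{cross}, gives
\[
 b(c,c)_i\le2p_i+s_i(c)\le3p_i\le6(Ac)_i.
\]
Thus $c/6$ is admissible, and $c/6\le Y\le c$. We conclude by \eqref{inv}.
\end{proof}

In particular, $x$ is minimal if and only if $u=0$. Under the hypotheses of
Theorem~\ref{thm:bmp}, this happens exactly when $F'_x$ is an M-matrix. Without
them, the M-matrix property is not sufficient. For the MBT $x_1=x_1x_2$,
$x_2=1$, the Jacobian
$F'_e=\left[\begin{smallmatrix}0&-1\\0&1\end{smallmatrix}\right]$ is an
M-matrix, but $e-x^\ast=(1,0)^T$. Algorithm~\ref{alg} eliminates the second
unknown and returns $u=(3,0)^T$. Tests for the vanishing of the entries of
$e-x^\ast$ in the reducible case are known \cite{EY,EGK}. What is new in
Theorem~\ref{thm:main} is the two-sided bound on the entries that do not vanish.

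\section{Newton's method with a bound independent of the data}\label{sec:newton}
From now on we consider an MBT, and $u$ is the output of Algorithm~\ref{alg} for
$x=e$. We set
\[
 y:=e-x^\ast,\qquad\mu:=\min(x^\ast,y),\qquad\cI:=\{i:0<x_i^\ast<1\}.
\]
The set $\cI$ is found in $O(N^4)$ operations. Indeed, $x_i^\ast=1$ if and only
if $u_i=0$. The support of $x^\ast$ is that of the $N$th iterate of
$x\mapsto a+b(x,x)$ from $0$, since the supports of the iterates grow until two
consecutive ones coincide, and then stay constant.

We start from $x^{(0)}:=\max(e-u,0)$. By Theorem~\ref{thm:main},
$0\le x^{(0)}\le x^\ast$, and $x^{(0)}_i=x_i^\ast$ for $i\notin\cI$. We keep
those entries fixed, and update the others by
\begin{equation}\label{newton}
 x^{(k+1)}_\cI:=\max\Bigl(x^{(k)}_\cI,\ x^{(k)}_\cI-M_k^{-1}F(x^{(k)})_\cI\Bigr),
 \qquad M_k:=(F'_{x^{(k)}})_{\cI\cI}.
\end{equation}
We may assume that $\cI$ is not empty.

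The following lemma provides two vectors against which the error can be
measured. The use of $y$ for this purpose, and the nonsingularity statement, go
back to \cite[Lemma~3.5 and Theorem~3.6]{ESY}. The vector $\mu$ is what allows
us to treat small extinction probabilities as well.

\begin{lemma}\label{lem:weights}
The matrix $M:=(F'_{x^\ast})_{\cI\cI}$ is a nonsingular M-matrix. If $b$, $y$ and
$\mu$ are restricted to $\cI$, then
\[
 My\ge b(y,y),\qquad M^{-1}b(\mu,\mu)\le4^N\mu.
\]
\end{lemma}
\begin{proof}
By \eqref{taylor} with $x=x^\ast$ and $z=-y$, we have $F'_{x^\ast}y=b(y,y)$
before the restriction. Dropping the indices outside $\cI$ can only increase
the left-hand side and decrease the right-hand side. Hence
$My\ge b(y,y)\ge0$, and $M$ is an M-matrix.

Suppose that $M$ is singular, and let $M_{\cJ\cJ}$ be a singular irreducible
principal submatrix. Multiplying $M_{\cJ\cJ}y_\cJ\ge b(y,y)_\cJ\ge0$ by a
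positive left null vector, we see that both sides vanish. Let
$\bar y\in\Rplus^N$ agree with $y$ on $\cJ$ and vanish elsewhere. Take $t>0$ so
small that $z:=x^\ast-t\bar y\ge0$. For $i\in\cJ$, \eqref{taylor} gives
$F(z)_i=0$. For $i\notin\cJ$ we have $F(z)_i\ge0$, because $z_i=x_i^\ast$ and
$z\le x^\ast$. This contradicts \eqref{super}.

Let us prove the last inequality. For $0<\tau\le1$, the function
$\psi_\tau(t):=\min(t,\tau(1-t))$ is concave and vanishes at $0$ and $1$. Let
$v^\tau$ have entries $\psi_\tau(x_i^\ast)$. It vanishes outside $\cI$, and
$v^\tau\le\mu$. By \eqref{qve}, $x_i^\ast$ is a convex combination of $1$ and of
the products $x_j^\ast x_k^\ast$, with weights $a_i$ and $b_{ijk}$. Jensen's
inequality then gives, for $i\in\cI$,
\begin{equation}\label{jensen}
\begin{aligned}
 (Mv^\tau)_i&\ge\sum_{j,k=1}^Nb_{ijk}\bigl(\psi_\tau(x_j^\ast x_k^\ast)
 -x_j^\ast\psi_\tau(x_k^\ast)-x_k^\ast\psi_\tau(x_j^\ast)\bigr)\\
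 &=\sum_{j,k\in\cI}b_{ijk}x_j^\ast x_k^\ast D_{jk}(\tau).
\end{aligned}
\end{equation}
Here the terms with $j\notin\cI$ or $k\notin\cI$ are zero, and, with
$\phi_j:=y_j/x_j^\ast$,
\[
 D_{jk}(\tau):=\min\bigl(1,\tau(\phi_j+\phi_k+\phi_j\phi_k)\bigr)
 -\min(1,\tau\phi_j)-\min(1,\tau\phi_k).
\]
For $j\in\cI$ put $\nu_j:=\min(1,\phi_j)$, so that $\mu_j=x_j^\ast\nu_j$, and put
$\tau(j):=\min(1,1/(3\phi_j))$. Let $\tau_1>\dots>\tau_r$ be the distinct values
of $\tau(j)$, where $r\le N$. We claim that
\begin{equation}\label{sumD}
 \sum_{l=1}^r3\cdot4^{l-1}D_{jk}(\tau_l)\ge\nu_j\nu_k\qquad(j,k\in\cI).
\end{equation}
By symmetry assume $\phi_k\le\phi_j$, and let $\tau(j)=\tau_m$. For every
$\tau\le1$ we have $D_{jk}(\tau)\ge-\nu_k$. For $\tau\le\tau_m$ we have
$\tau\phi_k\le\tau\phi_j\le1/3$, and so
\[
 D_{jk}(\tau)=\min(1-\tau\phi_j-\tau\phi_k,\ \tau\phi_j\phi_k)
 \ge\min(1/3,\ \tau\phi_j\phi_k)\ge0.
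\]
Since $\tau_m\phi_j=\min(\phi_j,1/3)\ge\nu_j/3$, we get
$D_{jk}(\tau_m)\ge\nu_j\nu_k/3$. This proves \eqref{sumD} if $m=1$. If $m>1$,
then $\tau_m<1$, so $\tau_m\phi_j=1/3$ and $D_{jk}(\tau_m)\ge\nu_k/3$. The sum
in \eqref{sumD} is then at least
$4^{m-1}\nu_k-(4^{m-1}-1)\nu_k=\nu_k\ge\nu_j\nu_k$, and the claim follows.

By \eqref{jensen} and \eqref{sumD}, the vector
$v:=\sum_l3\cdot4^{l-1}v^{\tau_l}$ satisfies $Mv\ge b(\mu,\mu)$. Since
$v\le4^N\mu$ and $M^{-1}\ge0$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:newton}
For every MBT with $N$ types, the iteration \eqref{newton} is well defined, and
for every integer $q\ge0$
\[
 0\le x^\ast-x^{(9N+q)}\le2^{-2^q}\min(x^\ast,e-x^\ast).
\]
Including Algorithm~\ref{alg}, the computation of $x^{(9N+q)}$ takes
$O(N^4+N^3q)$ operations.
\end{theorem}
\begin{proof}
The error $\Delta_k:=x^\ast-x^{(k)}$ vanishes outside $\cI$, so we restrict all
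vectors and $b$ to $\cI$. Suppose that $0\le\Delta_k\le x^\ast$, as is the case
for $k=0$. Then $M_k=M+2b(\Delta_k,\cdot)\ge M$ is a Z-matrix, so
$0\le M_k^{-1}\le M^{-1}$. By \eqref{taylor},
$F(x^{(k)})_\cI=b(\Delta_k,\Delta_k)-M_k\Delta_k$. Hence
\begin{equation}\label{err}
 \Delta_{k+1}=\min\bigl(\Delta_k,\ M_k^{-1}b(\Delta_k,\Delta_k)\bigr).
\end{equation}
By induction, the iteration is well defined and $0\le\Delta_k\le x^\ast$ for all
$k$.

We first compare the error with $y$. Suppose that $\Delta_k\le\delta_ky$. By
Lemma~\ref{lem:weights},
\[
 (1+2\delta_k)\,b(\Delta_k,\Delta_k)
 \le\delta_k^2\bigl(b(y,y)+2b(\Delta_k,y)\bigr)\le\delta_k^2M_ky.
\]
So we may take $\delta_{k+1}:=\delta_k^2/(1+2\delta_k)$, and
Theorem~\ref{thm:main} allows $\delta_0:=K-1$. The numbers
$\eta_k:=\delta_k/(1+\delta_k)$ satisfy $\eta_{k+1}=\eta_k^2$, so
\[
 \eta_k=(1-1/K)^{2^k}\le2^{-2^k/K}.
\]
Let $\varepsilon:=2^{-2^q}$ and $k_0:=8N+q$. For $k\ge k_0$ we have
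\[
 2^k/K\ge24\,(16/9)^N2^q\ge(2N+6)2^q\ge2^q+2N+5.
\]
Thus $\delta_k\le2\eta_k\le\varepsilon4^{-N}/16$, and
\begin{equation}\label{phase1}
 \Delta_k\le\delta y\quad\text{for }k\ge k_0,\qquad\text{where }
 \delta:=\varepsilon\,4^{-N}/16.
\end{equation}

We now compare the error with $\mu$, gaining one entry at each step. Number the
indices of $\cI$ as $1,2,\dots$, so that $x_1^\ast\ge x_2^\ast\ge\cdots$. We
prove by induction on $i$ that
\begin{equation}\label{phase2}
 (\Delta_k)_i\le3\delta\mu_i\qquad\text{for }k\ge k_0+i.
\end{equation}
If $\mu_i=y_i$, this follows from \eqref{phase1}. Let then $\mu_i=x_i^\ast$.
Write $\Delta_{k-1}=\Delta'+\Delta''$, where $\Delta'$ contains the entries with
index less than $i$, and $\Delta''$ the others. By the inductive hypothesis,
$\Delta'\le3\delta\mu$. For $l\ge i$ we have
$\Delta''_l\le x_l^\ast\le(x_i^\ast/y_i)y_l$, so
$\Delta''\le(x_i^\ast/y_i)y$. Now \eqref{err}, \eqref{phase1} and
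Lemma~\ref{lem:weights} give
\[
 \Delta_k\le M^{-1}\bigl(b(\Delta',\Delta')+2b(\Delta_{k-1},\Delta'')\bigr)
 \le9\delta^24^N\mu+2\delta\,\frac{x_i^\ast}{y_i}\,y.
\]
Since $9\delta4^N\le1$, the $i$th entry of the right-hand side is at most
$3\delta\mu_i$. This proves \eqref{phase2}.

Taking $k=k_0+N$, and noting that $3\delta\le\varepsilon$, we obtain the error
bound. Each Newton step costs $O(N^3)$ operations.
\end{proof}

The last $N$ steps have a counterpart in the theory of commutative idempotent
semirings, where Newton's method terminates in $N$ steps \cite{NPA}.

Theorem~\ref{thm:newton} extends to any QVE for which a solution $x\ge0$ is
known, with $x$ in place of $e$. It suffices to delete the zero entries of $x$,
and to divide the remaining unknowns by the corresponding entries of $x$.

\section{On the limits of the Perron iteration}\label{sec:perron}
We first observe that, in part~2 of Theorem~\ref{thm:bmp}, the hypothesis
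$y\le e$ holds automatically when the limit $y$ is positive. Passing to the
limit in the iteration gives $H_yy=\lambda y$ for some $\lambda$, and the
normalization forces $\lambda=1$. So $x:=e-y$ is a real solution of \eqref{qve}
with $x<e$. If its smallest entry were $-t<0$, all the products $x_jx_k$ would
exceed $-t$. This is impossible, since each entry of $x$ is a convex combination
of $1$ and of these products.

One may ask whether some variant of the Perron iteration could also satisfy a
bound like that of Theorem~\ref{thm:newton}. To make the question precise, call
\emph{eigenvalue algorithm of order $N$} a finite computation tree that starts
from the coefficients of \eqref{qve} and from arbitrary real constants. Each
node does one of the following:
\begin{itemize}
\item it performs an arithmetic operation;
\item it branches on the sign of a computed number;
\item it lists, in lexicographic order, the real and imaginary parts of the
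roots of a monic polynomial of degree at most $N$ with computed coefficients.
\end{itemize}
Eigenvectors and pseudoinverses are then available through rational linear
algebra. Hence any fixed number of steps of the Newton, Perron or
Perron--Newton \cite{BMP} method, started from $0$ or $e$ and in any
combination, is an algorithm of this kind.

\begin{theorem}\label{thm:lower}
Let $N$ be prime and $C\ge1$. No eigenvalue algorithm of order $N$ returns a
vector $u$ with $u/C\le e-x^\ast\le u$ for all supercritical MBTs with $N$
types, irreducible $R$ and $x^\ast>0$.
\end{theorem}
\begin{proof}
For $0<t\le1$ let $t_1:=t$ and $t_2=\dots=t_N:=1$. Consider the MBT
\[
 x_i=\frac{1+x_i^2+t_ix_ix_{i+1}}{2+t_i},\qquad i=1,\dots,N,
\]
with indices modulo $N$. Here $a>0$, and $R$ is the identity plus a weighted
cyclic permutation matrix, so the hypotheses hold. A direct computation gives
\[
 (2+t_i)F(e-z)_i=t_i(1-z_i)z_{i+1}-z_i^2.
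\]
Let $v$ be the positive solution of $v_i^2=t_iv_{i+1}$. Then $v\le e$, and
$v_1=t^\alpha$ with $\alpha:=2^{N-1}/(2^N-1)$. We have $F(e-v/2)\ge0$, so
$y:=e-x^\ast\ge v/2$ by \eqref{super}. Moreover $y_i^2\le t_iy_{i+1}$, so
$y\le v$ by \eqref{comp}. Hence
\begin{equation}\label{order}
 t^\alpha/2\le y_1\le t^\alpha.
\end{equation}

Let $\mathcal F$ be the field of germs at $t=0^+$ of convergent complex Laurent
series, with finitely many negative powers, in a variable $t^{1/m}$, where $m$
ranges over the positive integers with no prime factor greater than $N$. It is
closed under taking real and imaginary parts. By the Newton--Puiseux theorem
\cite{Fischer}, each root of a polynomial of degree at most $N$, whose
coefficients are such series in $t^{1/m}$, is such a series in $t^{1/(mr)}$ for
some $r\le N$. So these roots also belong to $\mathcal F$. Finally, a real
element of $\mathcal F$ has constant sign for small $t$.

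By induction on the depth, an eigenvalue algorithm of order $N$ follows the
same path for all small $t$, and computes only elements of $\mathcal F$. If
$u/C\le y\le u$, then by \eqref{order} the leading exponent of $u_1$ is
$\alpha$. Therefore $2^N-1$ has no prime factor greater than $N$. But if a prime
$P$ divides $2^N-1$, then $2$ has order $N$ modulo $P$. So $N$ divides $P-1$,
and $P>N$, a contradiction.
\end{proof}

Algorithm~\ref{alg} escapes this obstruction through the roots of order
$2^{n-k}-1$ in \eqref{karp}.

\section{Conclusions}\label{sec:conc}
We have turned the Jacobian test for minimality of \cite{BMP} into a two-sided
entrywise estimate of $x-x^\ast$, valid for every nonnegative solution of a QVE.
Used as a starting point for Newton's method, it gives the extinction and
survival probabilities of every MBT to a prescribed relative accuracy. The
number of exact real operations, roots included, does not depend on the
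coefficients. At least for prime $N$, this cannot be achieved with arithmetic
operations, comparisons and ordinary Perron vectors of size $N$ alone.

The constants have not been optimized, and we have not tested the method
numerically. Its behaviour in floating-point arithmetic remains to be studied;
the componentwise accurate techniques developed in \cite{NKP} for a related
equation may be useful for this purpose.

\end{document}
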